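\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmax}{arg\,max}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\AF}{\mathfrak{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\rhob}{\bm{\rho}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Decentralized $1/N$-Nash Equilibria for Strongly Concave Pure Jump Markov Games without a Mean-field Limit}
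\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$-player pure jump games with a finite horizon on an arbitrary standard Borel state space. The jump kernel and the payoffs are bounded, merely measurable in the player's own state, and Lipschitz in the empirical measure for the total variation norm. Such games need not have a mean-field limit. We show that they still have approximate Nash equilibria in which each player uses only the time and her own state, although a deviating player may observe everything. We assume independent initial states and a Hamiltonian which is concave in the control, with a control gradient that is Lipschitz in the measure and the value function. The error is $C/\sqrt N$, and it is $C/N$ under strong concavity. The constant does not depend on the state space, both orders are optimal in this class, and symmetry of the players can be dropped. In general the strategy has to depend on $N$. In the strongly concave case with i.i.d.\ initial states and a kernel with a Lipschitz density, it can be taken from a mean-field game with $N$-dependent coefficients. For singular kernels this recipe can fail.
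\end{abstract}

\noindent 60J76, 60K35, 91A15, 91A16.

\medskip
\noindent{\bf Keywords}: Mean-field games, pure jump Markov process, total variation, decentralized strategies, coupling, $\epsilon$-Nash equilibrium.

\section{Introduction}

In a large game with weak interaction a player should lose little by not watching the others. Mean-field game theory, which goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, proves this by passing to a limit. The empirical measure is replaced by the solution of a kinetic equation, one player optimizes against that solution, and her feedback control is handed to all $N$ players. The outcome is an $\epsilon$-Nash equilibrium, and $\epsilon$ is estimated through the distance between the $N$-player system and its limit.

The known orders of $\epsilon$ reflect this route. For diffusions in $\RR^d$ with Wasserstein-Lipschitz data, Carmona and Delarue \cite{CD} obtain an order which deteriorates with $d$. Han, Hu and Long \cite{HHL} remove the dimension by requiring Lipschitz continuity in weaker metrics, and Djete and Touzi \cite{DT} obtain convergence uniformly in the initial states. For jump games on a finite state space, Cecchin and Fischer \cite{CF} prove the order $N^{-1/2}$. The order $1/N$ is known for data which are twice differentiable in the measure \cite{KLY,BHK1} and for linear-quadratic games \cite{HY}.

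Our point of departure is the paper \cite{BHK} of Basna, Hilbert and Kolokoltsov on pure jump games in $\RR^d$. In their model, which we place on a general space $E$, the configuration $\xb\in E^N$ has the empirical measure $\mu_{\xb}=\frac1N\sum_j\delta_{x_j}$. Player $j$ with control $u$ contributes the term
\begin{equation}\label{gen}
 \Ab^j[t,u]f(\xb)=\int_E\big(f(\xb^{j\to z})-f(\xb)\big)\,\nu(t,x_j,\mu_{\xb},u,dz)
\end{equation}
to the generator, where $\xb^{j\to z}$ is $\xb$ with $x_j$ replaced by $z$. Writing $\Xb_t$ for the states and $\mu^N_t=\mu_{\Xb_t}$, player $i$ maximizes
\begin{equation}\label{payoff}
 P^i=\EE\Big[\int_0^TJ(t,X^i_t,\mu^N_t,u^i_t)\,dt+G(X^i_T,\mu^N_T)\Big].
\end{equation}
A special feature of \cite{BHK} is that measures carry the total variation norm, and $\mu\mapsto\nu$ is Lipschitz from this norm to this norm. To reach the limit, the authors also assume second variational derivatives, regularity in the state, and convergence of the initial empirical measures in norm. The last condition forces the initial law to be purely atomic. Their bound on $\epsilon$ is of order $N^{-1/(d+2)}$ plus a further error term.

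We ask what the Lipschitz condition gives without these additions. It does not give a mean-field limit: the empirical measures may fail to converge, and the mean-field strategy may leave a gain of order one to a deviating player (Example \ref{ex2}). Do the players then have to watch each other?

They do not. Let the data be bounded and Lipschitz in total variation, let the Hamiltonian be strongly concave in the control with a control gradient that is Lipschitz in the measure and the value function (Hypotheses A and B), and let the initial states be independent. Theorem \ref{main} provides, for every $N$ and every finite horizon, a feedback control $\gamma_N(t,x)$ which is a $C/N$-Nash equilibrium against fully informed deviations. The constant does not depend on $E$. No monotonicity, no differentiability in the measure and no continuity in the state is used. Under plain concavity the order is $N^{-1/2}$. Since the label of a player can be made part of her state, the result extends to games without any symmetry in which each player has an influence of order $1/N$ on each other player (Corollary \ref{hetero}).

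The price is that the players must know $N$. For i.i.d.\ initial states and strong concavity, a relative error $\delta$ in the population size adds at most $C\delta^2$ to $\epsilon$. The orders $1/N$, $N^{-1/2}$ and $\delta^2$ cannot be improved. Even for Wasserstein-Lipschitz data on $[0,1]^d$, there is a game in which no feedback control independent of $N$ does better than $N^{-2/d}$. For $d\ge3$ our bound is therefore out of reach of any solution of the limiting game.

The construction keeps the one-player HJB equation and discards the kinetic equation. We solve the HJB equation along the random empirical flow, average the resulting Hamiltonian, and look for a fixed point. For each fixed state $x$ this Hamiltonian has fluctuations of order $N^{-1/2}$. The difficulty is that it must be evaluated at the player's own state, which depends on the flow, and that there is no regularity in $x$. Comparison with independent particles is not available either. For the imitation kernel $\nu=\mu$, under which a player jumps onto another player, clusters form and Lipschitz payoffs can detect them (Example \ref{ex4}). Proposition \ref{fluct} resolves this: when tested against Lipschitz functionals, the state of one player and the whole empirical flow are independent up to an error $C/N$. If the kernel has a Lipschitz density, independent particles can be used after all. In the strongly concave i.i.d.\ case the order $1/N$ is then reached by an ordinary mean-field game whose coefficients are averaged over a sample of size $N$ (Theorem \ref{sampled}).

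The closest earlier work avoids limits in other settings. Kalai \cite{Ka} and Azrieli and Shmaya \cite{AS} use concentration to treat static games with small individual influence. Jackson and Lacker \cite{JL} bound the loss from decentralization in cooperative control of diffusions. Cirant, Jackson and Redaelli \cite{CJR} compare decentralized, open-loop and closed-loop equilibria of diffusion games with smooth semi-monotone costs and uncoupled dynamics. They point out that coupled dynamics are harder, because decentralized strategies no longer produce independent states. Cont and Hu \cite{CH} approximate heterogeneous discrete-time games by mean-field games. Lim and Zhang \cite{LZ} prove propagation of chaos for uncontrolled jump kernels with densities under a second order condition.

Several of our tools are borrowed. Variance bounds by resampling and coupling go back to \cite{ES,CCKR}. For i.i.d.\ samples, the principle that a query which is chosen stably in total variation behaves like a fixed query appears in Bassily et al.\ \cite{BNS}, and Proposition \ref{fluct}\,ii) is a version of it for interacting jump processes. Bounding a value by that of a controller who knows the future is the idea of information relaxation \cite{BSS}. Averaging coefficients over independent samples is also a familiar device, compare \cite{La,CM,LZ}.

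Our equilibria come from Schauder's theorem, and we claim neither uniqueness nor an algorithm. Kernels such as $\delta_{x+b(\mu)}$ are in general not Lipschitz in total variation and are not covered.

The paper is arranged as follows. Section 2 constructs the dynamics and the basic coupling. Section 3 contains the fluctuation estimates. Section 4 treats the control problem and the fixed point, and Section 5 proves the Nash property. Kernels with a density are discussed in Section 6. The lower bounds are collected in the Appendix.

\section{Preliminary Results}

Let $E$ be a standard Borel space and $\Pc$ the set of probability measures on $E$, with the $\sigma$-field generated by the evaluations. We write $(f,\eta)=\int f\,d\eta$ and $\|\eta\|=\sup_{|f|\le1}|(f,\eta)|$. If $D(\xb,\yb)$ is the number of coordinates in which $\xb,\yb\in E^N$ differ, then
\begin{equation}\label{ham}
 \|\mu_{\xb}-\mu_{\yb}\|\le 2D(\xb,\yb)/N .
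\end{equation}
Fix $T>0$ and $K\ge1$. The control set $U\subset\RR^m$ is compact and convex, with non-empty interior and diameter at most $K$. The letter $C$ denotes constants which depend only on $T$, $K$ and the constant $K'$ of Hypothesis B below.

\medskip
\noindent{\bf Hypothesis A}

\smallskip
\noindent The kernel $\nu(t,x,\mu,u,dz)$ from $[0,T]\times E\times\Pc\times U$ to $E$ is non-negative and Borel, and
\begin{itemize}
\item (A1) $\nu(t,x,\mu,u,E)\le K$;
\item (A2) $\|\nu(t,x,\mu,u)-\nu(t,x,\mu',u')\|\le K(\|\mu-\mu'\|+|u-u'|)$.
\end{itemize}

The initial states $X^1_0,\dots,X^N_0$ are always assumed independent. Their laws are arbitrary and may be Dirac measures. Every player has an independent Poisson clock of rate $K$. When it rings, her new state is drawn from
\[
 p(t,x,\mu,u)=K^{-1}\nu(t,x,\mu,u)+\big(1-K^{-1}\nu(t,x,\mu,u,E)\big)\delta_x ,
\]
where $x$ and $\mu$ are her state and the empirical measure just before the ring. If two kernels $\nu,\nu'$ are evaluated at the same state $x$, the corresponding laws satisfy $\frac12\|p-p'\|\le K^{-1}\|\nu-\nu'\|$. In particular,
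\begin{equation}\label{plip}
 \tfrac12\|p(t,x,\mu,u)-p(t,x,\mu',u')\|\le\|\mu-\mu'\|+|u-u'| .
\end{equation}

The sample space $\Omega_N$ records the initial states, the finite list of ring times with the players concerned, and the states drawn. An \emph{admissible strategy} is a $U$-valued Borel function of $t$ and of the whole record before time $t$. Given $N$ such strategies, we obtain a law on $\Omega_N$ by drawing the states one after another. Let $\Phi(t,\xb)=\Phi(0,\xb)+\int_0^t\dot\Phi(s,\xb)\,ds$ with $\Phi,\dot\Phi$ bounded and Borel. The compensation formula for the clocks gives Dynkin's formula
\begin{equation}\label{dynkin}
 \EE\Phi(T,\Xb_T)=\EE\Phi(0,\Xb_0)+\EE\int_0^T\Big(\dot\Phi+\sum_j\Ab^j[t,u^j_t]\Phi\Big)(t,\Xb_t)\,dt .
\end{equation}

A \emph{feedback control} is a Borel map $\gamma:[0,T]\times E\to U$. Player $j$ uses it as $u^j_t=\gamma(t,X^j_{t-})$. If all players do so, we denote the law on $\Omega_N$ by $Q^\gamma_N$ and the expectation by $\EE^\gamma$. We write $\EE^\gamma_{t,\yb}$ when the system starts from $\yb$ at time $t$. The process $\Xb$ is then Markov, with the bounded generator $\AF_tf(\xb)=\sum_j\Ab^j[t,\gamma(t,x_j)]f(\xb)$. Conditioning on the first ring shows that its propagator satisfies, pointwise for bounded Borel $f$,
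\begin{equation}\label{backward}
 \psi^{t,s}f=f+\int_t^s\AF_\tau\psi^{\tau,s}f\,d\tau .
\end{equation}

In the \emph{basic coupling} two systems share their clocks. At each ring the two new states are drawn from the maximal coupling of their laws $p$ and $p'$, so that they differ with probability $\frac12\|p-p'\|$. On a standard Borel space this coupling depends measurably on $(p,p')$.

\begin{lemma}\label{coupling}
Let Hypothesis A hold and let $\gamma,\gamma'$ be feedback controls.

i) Start two systems using $\gamma$ from $\xb$ and $\xb'$ at time $s$. Under the basic coupling, for all $t\in[s,T]$ and all $j$,
\[
 \EE D(\Xb_t,\Xb'_t)\le CD(\xb,\xb'),\qquad
 \PP(X^j_t\ne X'^j_t)\le\one_{\{x_j\ne x_j'\}}+\frac CN D(\xb,\xb').
\]

ii) $\|Q^\gamma_N-Q^{\gamma'}_N\|\le2K\sum_j\EE^\gamma\int_0^T|\gamma-\gamma'|(t,X^j_t)\,dt$.

iii) Let all initial states have the same law and put $\delta=|M-N|/\max(M,N)$. The systems of $M$ and of $N$ players using $\gamma$ can be coupled so that $\EE\|\mu^M_t-\mu^N_t\|\le C\delta$ for all $t$.
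\end{lemma}

\begin{proof}
i) Put $D_t=D(\Xb_t,\Xb_t')$. A player who has the same state in both systems uses the same control in both. By \eqref{ham} and \eqref{plip}, a ring of her clock at time $\tau$ separates her two states with probability at most $2D_{\tau-}/N$. Hence
\[
 \PP(X^j_t\ne X'^j_t)\le\one_{\{x_j\ne x_j'\}}+\frac{2K}N\int_s^t\EE D_\tau\,d\tau .
\]
Summation over $j$ and Gronwall's lemma give $\EE D_t\le e^{2KT}D_s$. Inserting this into the display gives the second bound.

ii) Use the basic coupling from common initial states. As long as the two records agree, a ring of player $j$ at time $t$ separates them with probability at most $|\gamma-\gamma'|(t,X^j_{t-})$. Sum over the rings.

iii) We may assume $N\le M$. Give the first $N$ players the same initial states in both systems, couple their moves as above, and let $D_t$ count their disagreements. Then $\|\mu^M_t-\mu^N_t\|\le2D_t/N+2\delta$. As in i) we get $\EE D_t/N\le2K\int_0^t(\EE D_\tau/N+\delta)\,d\tau$, and Gronwall's lemma applies.
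\end{proof}

\section{Fluctuations of the Empirical Flow}

A \emph{flow} is a Borel map $\rhob=(\rho_s)_{s\in[0,T]}$ into $\Pc$. The empirical flow is $\mub^N=(\mu^N_s)_{s\in[0,T]}$. For $t\in[0,T]$ we use the pseudometric
\[
 d_t(\rhob,\rhob')=\|\rho_t-\rho'_t\|+\|\rho_T-\rho'_T\|+\int_t^T\|\rho_s-\rho'_s\|\,ds .
\]
In the next statement $F(\mub^N)$ and $h(x;\mub^N)$ are assumed to be bounded Borel functions on $\Omega_N$ and $E\times\Omega_N$, respectively.

\begin{proposition}\label{fluct}
Let Hypothesis A hold, let $\gamma$ be a feedback control and $t\in[0,T]$.

i) If $F$ is $\RR^m$-valued and $L$-Lipschitz for $d_t$, then
\[
 \EE^\gamma\big|F(\mub^N)-\EE^\gamma F(\mub^N)\big|^2\le CL^2/N .
\]

ii) Let $h(x;\cdot)$ be real-valued and $L$-Lipschitz for $d_t$, for every $x\in E$. Put $\bar h(x)=\EE^\gamma h(x;\mub^N)$. Then for every player $i$,
\[
 \big|\EE^\gamma h(X^i_t;\mub^N)-\EE^\gamma\bar h(X^i_t)\big|\le CL/N .
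\]
\end{proposition}

\begin{proof}
We cut the record into $2N$ blocks. Put $s_k=(k-N)^+T/N$. For $k\le N$ let $Z_k=X^k_0$. For $N<k\le2N$ let $Z_k$ consist of the rings and moves in $(s_{k-1},s_k]$. Conditional laws given $Z_1,\dots,Z_k$ are always those supplied by the construction of Section 2.

Fix $k$ and build two copies of the system as follows. They share $Z_1,\dots,Z_{k-1}$. Given these, their blocks $Z_k$ and $Z_k'$ are independent. They share the remaining initial states, if there are any, and after time $s_k$ they follow the basic coupling. Let $\mathcal H=\sigma(Z_1,\dots,Z_k,Z_k')$. Given $\mathcal H$, each copy has its conditional law given its own first $k$ blocks.

Put $S_k=\{k\}$ for $k\le N$. For $k>N$ let $S_k$ be the set of players whose clock rings in $Z_k$ or in $Z'_k$. Up to time $s_k$ the two configurations differ only in coordinates from $S_k$. By Lemma \ref{coupling}\,i) and \eqref{ham},
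\begin{equation}\label{block}
\begin{split}
 \EE\big[d_t(\mub^N,\mub'^N)\mid\mathcal H\big]&\le C|S_k|/N,\\
 \PP(X^i_t\ne X'^i_t\mid\mathcal H)&\le\one_{\{i\in S_k\}}+C|S_k|/N .
\end{split}
\end{equation}
For $k>N$ the players belong to $S_k$ independently, each with probability at most $2KT/N$. For such $k$ we thus have $\EE|S_k|^2\le C$ and $\EE[|S_k|\one_{\{i\in S_k\}}]\le C/N$. Among the indices $k\le N$ only $k=i$ has $i\in S_k$. Therefore
\begin{equation}\label{sums}
 \sum_{k=1}^{2N}\EE|S_k|^2\le CN,\qquad\sum_{k=1}^{2N}\EE\big[|S_k|\one_{\{i\in S_k\}}\big]\le C .
\end{equation}

i) Let $F_k=\EE^\gamma[F(\mub^N)\mid Z_1,\dots,Z_k]$, and let $F_k'$ be the same quantity for the second copy. Given the first $k-1$ blocks, $F_k$ and $F'_k$ are i.i.d.\ with mean $F_{k-1}$. So the variance of $F(\mub^N)$ equals $\frac12\sum_k\EE|F_k-F'_k|^2$. By \eqref{block} we have $|F_k-F_k'|\le CL|S_k|/N$, and \eqref{sums} gives the claim.

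ii) Define a random function and a random measure on $E$ by
\[
 h_k(x)=\EE^\gamma[h(x;\mub^N)\mid Z_1,\dots,Z_k],\qquad
 \pi_k=\PP(X^i_t\in\cdot\mid Z_1,\dots,Z_k).
\]
Then $(h_0,\pi_0)=\EE^\gamma\bar h(X^i_t)$ and $(h_{2N},\pi_{2N})=h(X^i_t;\mub^N)$. Conditional independence of $Z_k,Z_k'$ and Fubini's theorem give
\[
 \EE(h_k,\pi'_k)=\EE(h'_k,\pi_k)=\EE(h_{k-1},\pi_{k-1}).
\]
Consequently
\[
 \EE(h_k,\pi_k)-\EE(h_{k-1},\pi_{k-1})=\tfrac12\EE(h_k-h_k',\pi_k-\pi_k').
\]
The coupling does not depend on $x$, so \eqref{block} yields
\[
 \sup_x|h_k(x)-h'_k(x)|\le\frac{CL|S_k|}N,\qquad
 \tfrac12\|\pi_k-\pi'_k\|\le\one_{\{i\in S_k\}}+\frac{C|S_k|}N .
\]
Multiply these two bounds, sum over $k$, and use \eqref{sums}.
\end{proof}

\section{Optimal Control against the Empirical Flow}

For a bounded Borel function $f$ on $E$, the Hamiltonian before maximization is
\[
 \theta(t,x,\mu,f,u)=J(t,x,\mu,u)+\int_E\big(f(z)-f(x)\big)\,\nu(t,x,\mu,u,dz).
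\]
The symbol $\nabla$ always denotes the gradient in $u$.

\medskip
\noindent{\bf Hypothesis B}

\smallskip
\noindent There are $\kappa\ge0$ and $K'\ge0$ such that the following holds for all Borel $f,f'$ bounded by $K(1+T)$.
\begin{itemize}
\item (B1) $J$ and $G$ are Borel, bounded by $K$, and $K$-Lipschitz in $\mu$ for $\|\cdot\|$.
\item (B2) The map $u\mapsto\theta(t,x,\mu,f,u)+\frac\kappa2|u|^2$ is concave and $C^1$ on $U$.
\item (B3) $|\nabla\theta(t,x,\mu,f,u)-\nabla\theta(t,x,\mu',f',u)|\le K'(\|\mu-\mu'\|+\|f-f'\|_\infty)$.
\end{itemize}

For instance, (B2) and (B3) hold if $\nu$ is affine in $u$ with coefficients that are bounded and Lipschitz in $\mu$, the function $J+\frac\kappa2|u|^2$ is concave and $C^1$ in $u$, and $\nabla J$ is Lipschitz in $\mu$, all uniformly. Mixed strategies over a finite action set are covered with $\kappa=0$.

For fixed $(t,x)$, conditions (B2) and (B3) imply that $\nabla\theta$ is bounded in $(\mu,f,u)$. We may therefore differentiate averages of $\theta$ under the integral sign, and such averages are equicontinuous in $u$.

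For a given flow $\rhob$ consider the HJB equation
\begin{equation}\label{hjb}
 V(t,x;\rhob)=G(x,\rho_T)+\int_t^T\max_{u\in U}\Theta(s,x,u;\rhob)\,ds,
\end{equation}
where $\Theta(s,x,u;\rhob)=\theta(s,x,\rho_s,V(s,\cdot\,;\rhob),u)$. The next lemma is standard, compare \cite{Pl,BHK}.

\begin{lemma}\label{hjblemma}
Under Hypotheses A and B, equation \eqref{hjb} has a unique bounded Borel solution, and $|V|\le K(1+T)$. The functionals $V(t,x;\cdot)$, $\Theta(t,x,u;\cdot)$ and $\nabla\Theta(t,x,u;\cdot)$ are $C$-Lipschitz for $d_t$. In particular they depend only on the flow on $[t,T]$. When evaluated at $\mub^N$, they are jointly Borel in all variables.
\end{lemma}

\begin{proof}
Equation \eqref{hjb} is equivalent to
\begin{align*}
 V(t,x)={}&e^{-K(T-t)}G(x,\rho_T)\\
 &+\int_t^Te^{-K(s-t)}\max_u\Big\{J(s,x,\rho_s,u)+K\big(V(s,\cdot),p(s,x,\rho_s,u)\big)\Big\}ds .
\end{align*}
By continuity the maximum is a supremum over a fixed countable set. The right-hand side is a contraction with constant $1-e^{-KT}$ on the bounded Borel functions, and it preserves the bound $|V(t,x)|\le K(1+T-t)$. Iteration gives existence, uniqueness, the bound and joint measurability.

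For two flows, the continuous function $e(t)=\|V(t,\cdot\,;\rhob)-V(t,\cdot\,;\rhob')\|_\infty$ satisfies
\[
 e(t)\le K\|\rho_T-\rho_T'\|+\int_t^T\big(C\|\rho_s-\rho_s'\|+2Ke(s)\big)ds .
\]
Hence $e(t)\le Cd_t(\rhob,\rhob')$. The bounds for $\Theta$ and $\nabla\Theta$ follow from Hypothesis A, (B1) and (B3).
\end{proof}

Fix $u_0\in U$. For a probability measure $Q$ on $\Omega_N$ put
\begin{equation}\label{response}
 \Gamma[Q](t,x)=\argmax_{u\in U}\Big\{\int_{\Omega_N}\Theta(t,x,u;\mub^N)\,dQ-\frac1{2N}|u-u_0|^2\Big\}.
\end{equation}
The last term only serves to make the maximizer unique when $\kappa=0$. The objective is Borel in $(t,x)$ and continuous and strictly concave in $u$, so $\Gamma[Q]$ is a feedback control. The following condition takes the place of the mean-field consistency condition.

\begin{definition}
A feedback control $\gamma$ is \emph{$N$-consistent} if $\gamma=\Gamma[Q^\gamma_N]$.
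\end{definition}

A set $\mathcal K$ of probability measures is \emph{uniformly countably additive} if $\sup_{Q\in\mathcal K}Q(B_l)\to0$ whenever $B_l\downarrow\emptyset$. By \cite[Theorem IV.9.1]{DS}, every sequence in such a set has a subsequence which converges in the weak topology of the Banach space of finite signed measures. Weak convergence is meant in this sense in Sections 4 and 6. It implies convergence of the integrals of all bounded Borel functions.

\begin{lemma}\label{uca}
Under Hypothesis A the set of all laws $Q^\gamma_N$, with $N$ and the initial laws fixed, is uniformly countably additive.
\end{lemma}

\begin{proof}
Let $B_l\downarrow\emptyset$. Denote by $c$ the initial states together with the ring times and the players concerned. The law of $c$ does not depend on $\gamma$. Suppose that $c$ has $n$ rings. Let $p_k(c,z_1,\dots,z_{k-1},u)$ be the law of the $k$-th new state $z_k$ when the control $u$ is used. Put $w^l_n=\one_{B_l}$ and, going backwards,
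\[
 w^l_{k-1}(c,z_1,\dots,z_{k-1})=\max_{u\in U}\int_E w^l_k(c,z_1,\dots,z_k)\,p_k(c,z_1,\dots,z_{k-1},u,dz_k).
\]
By \eqref{plip} the integral is continuous in $u$, so these functions are Borel. If $w^l_k\downarrow0$ pointwise as $l\to\infty$, then the integral decreases to $0$ for every $u$. By Dini's theorem it does so uniformly on $U$, that is, $w^l_{k-1}\downarrow0$. By induction $w^l_0\downarrow0$. Since $Q^\gamma_N(B_l)\le\EE w^l_0(c)$ for every $\gamma$, the claim follows.
\end{proof}

\begin{theorem}\label{fixed}
Under Hypotheses A and B an $N$-consistent feedback control exists for every $N$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the norm-closed convex hull of the laws $Q^\gamma_N$. It is uniformly countably additive by Lemma \ref{uca}, and it is weakly closed because it is closed and convex. So every sequence in $\mathcal K$ has a subsequence which converges weakly in $\mathcal K$. Define $\mathcal T:\mathcal K\to\mathcal K$ by $\mathcal TQ=Q_N^{\Gamma[Q]}$.

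Let $Q_l\to Q$ weakly. For fixed $(t,x)$ the objectives in \eqref{response} converge for each $u$, and by equicontinuity they converge uniformly on $U$. The limit has a unique maximizer, so $\Gamma[Q_l]\to\Gamma[Q]$ pointwise. Lemma \ref{coupling}\,ii), with $\gamma=\Gamma[Q]$, and dominated convergence give $\|\mathcal TQ_l-\mathcal TQ\|\to0$.

Thus $\mathcal T$ is norm continuous and its range is relatively norm compact. By Schauder's theorem it has a fixed point $Q$, and $\Gamma[Q]$ is $N$-consistent.
\end{proof}

\section{The $1/N$-Nash Equilibrium}

\begin{definition}
The \emph{gap} of a strategy profile is the supremum, over all players $i$ and all admissible strategies, of the increase of $P^i$ when player $i$ alone switches to that strategy. A profile is an $\epsilon$-Nash equilibrium if its gap is at most $\epsilon$. We write $\epsilon_N(\gamma)$ for the gap when all $N$ players use the feedback control $\gamma$.
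\end{definition}

Given $\gamma$, define its regret along a flow by
\[
 R(t,x;\rhob)=\max_{u\in U}\Theta(t,x,u;\rhob)-\Theta(t,x,\gamma(t,x);\rhob).
\]
In the following estimate the supremum over $x$ stands outside the expectation. This is the reason why the state space does not enter the final bound.

\begin{proposition}\label{verify}
Under Hypotheses A and B, every feedback control $\gamma$ satisfies
\[
 \epsilon_N(\gamma)\le T\sup_{t,x}\EE^\gamma R(t,x;\mub^N)+C/N .
\]
\end{proposition}

\begin{proof}
For $x\in E$ and $\yb\in E^N$ put
\[
 W(t,x,\yb)=\EE^\gamma_{t,\yb}V(t,x;\mub^N),\qquad
 H(t,x,\yb)=\EE^\gamma_{t,\yb}\max_u\Theta(t,x,u;\mub^N).
\]
Lemmas \ref{coupling}\,i) and \ref{hjblemma} give
\begin{equation}\label{wlip}
 |W(t,x,\yb)-W(t,x,\yb')|\le CD(\yb,\yb')/N .
\end{equation}
By \eqref{hjb} and the Markov property,
\[
 W(t,x,\cdot)=\psi^{t,T}W(T,x,\cdot)+\int_t^T\psi^{t,s}H(s,x,\cdot)\,ds .
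\]
With \eqref{backward} and Fubini's theorem this becomes
\begin{equation}\label{weq}
 W(t,x,\yb)=G(x,\mu_{\yb})+\int_t^T\big(\AF_sW(s,x,\cdot)(\yb)+H(s,x,\yb)\big)ds .
\end{equation}
Since $\theta$ is affine in $f$, we also have $\EE^\gamma_{t,\yb}\Theta(t,x,u;\mub^N)=\theta(t,x,\mu_{\yb},W(t,\cdot,\yb),u)$.

Fix a player $i$ and set $\Phi(t,\yb)=W(t,y_i,\yb)$, with $\dot\Phi$ read off from \eqref{weq}. Set also
\[
 \Delta(t,\yb,u)=H(t,y_i,\yb)-\theta(t,y_i,\mu_{\yb},W(t,\cdot,\yb),u)\ge0 .
\]
We claim that for all $t,\yb,u$,
\begin{equation}\label{almost}
 \Big|\Big(\dot\Phi+\Ab^i[t,u]\Phi+\sum_{j\ne i}\Ab^j[t,\gamma(t,y_j)]\Phi\Big)(t,\yb)
 +J(t,y_i,\mu_{\yb},u)+\Delta(t,\yb,u)\Big|\le\frac CN .
\end{equation}
Indeed, the terms with $j\ne i$ cancel against the corresponding terms of $\AF_tW$ in $\dot\Phi$. The term $j=i$ of $\AF_tW$ acts only on the last argument of $W$, so it is bounded by $C/N$ by \eqref{wlip}. In $\Ab^i[t,u]\Phi$ we may replace $W(t,z,\yb^{i\to z})$ by $W(t,z,\yb)$ at a cost $C/N$, again by \eqref{wlip}. What remains is $-H+\theta+\Delta=0$.

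Let player $i$ use any admissible strategy $(u_t)$ while the others use $\gamma$. Since $\Phi(T,\yb)=G(y_i,\mu_{\yb})$, formulas \eqref{dynkin} and \eqref{almost} give
\[
 \Big|P^i-\EE\Phi(0,\Xb_0)+\EE\int_0^T\Delta(t,\Xb_t,u_t)\,dt\Big|\le\frac CN .
\]
We apply this twice. For a deviation we only use $\Delta\ge0$. For $\gamma$ itself we use
\[
 \Delta(t,\yb,\gamma(t,y_i))=\EE^\gamma_{t,\yb}R(t,y_i;\mub^N)
\]
and the Markov property. It follows that the gain of player $i$ is at most
\[
 \int_0^T\EE^\gamma R(t,X^i_t;\mub^N)\,dt+C/N .
\]
By Lemma \ref{hjblemma}, $R(t,x;\cdot)$ is bounded and $C$-Lipschitz for $d_t$. Proposition \ref{fluct}\,ii) with $h=R(t,\cdot\,;\cdot)$ completes the proof.
\end{proof}

Below we read $1/\kappa=\infty$ if $\kappa=0$.

\begin{lemma}\label{foc}
Let Hypotheses A and B hold, let $\gamma$ be a feedback control and $a,b\ge0$. Suppose that for every $(t,x)$ there is $g\in\RR^m$ with
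\[
 \max_{u\in U}g\cdot(u-\gamma(t,x))\le a,\qquad
 \big|\EE^\gamma\nabla\Theta(t,x,\gamma(t,x);\mub^N)-g\big|\le b .
\]
Then, with $\sigma=(b^2+1/N)^{1/2}$,
\[
 \epsilon_N(\gamma)\le C\big(a+1/N+\min\{\sigma,\sigma^2/\kappa\}\big).
\]
\end{lemma}

\begin{proof}
Fix $(t,x)$, write $\gamma$ for $\gamma(t,x)$, and put $\zeta=\nabla\Theta(t,x,\gamma;\mub^N)-g$. Lemma \ref{hjblemma} and Proposition \ref{fluct}\,i) give $\EE^\gamma|\zeta|^2\le C\sigma^2$. By (B2), for every $u\in U$,
\begin{align*}
 \Theta(t,x,u;\mub^N)-\Theta(t,x,\gamma;\mub^N)
 &\le(g+\zeta)\cdot(u-\gamma)-\tfrac\kappa2|u-\gamma|^2\\
 &\le a+|\zeta|\,|u-\gamma|-\tfrac\kappa2|u-\gamma|^2 .
\end{align*}
Hence $R\le a+K|\zeta|$, and $R\le a+|\zeta|^2/(2\kappa)$ if $\kappa>0$. Take expectations and apply Proposition \ref{verify}.
\end{proof}

\begin{theorem}\label{main}
Let $E$ be a standard Borel space, let Hypotheses A and B hold, and let the initial states be independent. For every $N$ there is an $N$-consistent feedback control $\gamma_N$, and every such control has the following properties, with $C=C(K,K',T)$.

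i) In the $N$-player game,
\[
 \epsilon_N(\gamma_N)\le C\min\Big\{\frac1{\sqrt N},\ \frac{1+1/\kappa}N\Big\}.
\]

ii) Suppose that $\kappa>0$ and that all initial states have the same law. In the game with $M$ players and this initial law,
\[
 \epsilon_M(\gamma_N)\le C\Big(1+\frac1\kappa\Big)\Big(\frac1M+\delta^2\Big),\qquad
 \delta=\frac{|M-N|}{\max(M,N)} .
\]
\end{theorem}

\begin{proof}
Existence is Theorem \ref{fixed}. Fix $(t,x)$ and let $g$ be the mean of $\nabla\Theta(t,x,\gamma_N(t,x);\mub^N)$ under $Q^{\gamma_N}_N$. The first order condition for \eqref{response} gives, for all $u\in U$,
\[
 g\cdot(u-\gamma_N(t,x))\le\frac1N(\gamma_N(t,x)-u_0)\cdot(u-\gamma_N(t,x))\le\frac{K^2}N .
\]
Part i) is Lemma \ref{foc} with $a=K^2/N$ and $b=0$.

For ii) apply Lemma \ref{foc} to the $M$-player game with the same $g$ and $a$. By Lemmas \ref{coupling}\,iii) and \ref{hjblemma} we may take $b=C\delta$. It remains to note that $1/N\le2/M$ if $M\le2N$, while $1/N\le1\le4\delta^2$ otherwise.
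\end{proof}

Because the constant does not depend on $E$, the theorem also covers games which are not of mean-field type.

\begin{corollary}\label{hetero}
Let each player $i$ have her own data $\nu^i(t,x,\yb,u)$, $J^i(t,x,\yb,u)$ and $G^i(x,\yb)$, where $x\in E$ is her state and $\yb\in E^{N-1}$ lists the states of the others. Suppose that these data satisfy Hypotheses A and B with $D(\yb,\yb')/N$ in place of $\|\mu-\mu'\|$, and that the initial states are independent. Then there are feedback controls $\gamma^1,\dots,\gamma^N$ whose gap obeys the bound of Theorem \ref{main}\,i).
\end{corollary}

\begin{proof}
Take the state space $\{1,\dots,N\}\times E$ and fix $o\in E$. For a probability measure $\mu$ on this space put $\eta_j=N\mu(\{j\}\times\cdot)$ and
\[
 \lambda_j=\frac{\eta_j}{\max(1,\|\eta_j\|)}+(1-\|\eta_j\|)^+\delta_o\in\Pc .
\]
Then $\|\lambda_j-\lambda_j'\|\le2\|\eta_j-\eta_j'\|$. This is immediate if both masses are at most one or both are at least one. Otherwise split the segment from $\eta_j$ to $\eta'_j$ at mass one.

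Define the data at $((i,x),\mu)$ by averaging those of player $i$ over $\yb$ with law $\bigotimes_{j\ne i}\lambda_j$. Jumps leave the label $i$ unchanged. A coordinatewise maximal coupling gives
\[
 \EE D(\yb,\yb')/N\le\frac1N\sum_j\|\eta_j-\eta_j'\|=\|\mu-\mu'\| .
\]
So the new data satisfy Hypotheses A and B with the same constants. If player $j$ starts with label $j$, then along the game $\lambda_j$ is the Dirac measure at her state, and we recover the given game. Take $\gamma^i(t,x)=\gamma_N(t,(i,x))$.
\end{proof}

\section{Kernels with a Density: A Sampled Mean-field Game}

The consistency condition of Section 4 involves the law of the $N$-player system. Under an additional hypothesis it can be replaced by a one-player forward-backward system.

\medskip
\noindent{\bf Hypothesis C}

\smallskip
\noindent We have $\nu(t,x,\mu,u,dz)=\beta(t,x,\mu,u,z)\,q(t,x,dz)$ with a Markov kernel $q$ and a Borel function $\beta\ge0$ which is $C^1$ in $u$. Both $\beta$ and $\nabla\beta$ are bounded by $K$ and $K$-Lipschitz in $\mu$.

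\medskip
For a function $\phi$ on $\Pc$ define its sampled version by
\[
 \phi_N(\mu)=\int_{E^N}\phi(\mu_{\yb})\,\mu^{\otimes N}(d\yb).
\]
By maximal coupling of the samples, this operation does not increase Lipschitz constants. So $\nu_N,J_N,G_N$ satisfy the same hypotheses as $\nu,J,G$, and their Hamiltonian is $\theta_N$. A \emph{sampled equilibrium} with initial law $\mu_0$ is a triple $(\rhob,v,\gamma)$ such that
\begin{itemize}
\item $v$ solves \eqref{hjb} for the sampled data along the flow $\rhob$;
\item $\gamma$ is a feedback control and $\gamma(t,x)$ maximizes $\theta_N(t,x,\rho_t,v(t,\cdot),\cdot)$ for all $(t,x)$;
\item $\rho_t$ is the law at time $t$ of the jump process with initial law $\mu_0$ and kernel $\nu_N(t,x,\rho_t,\gamma(t,x))$.
\end{itemize}

\begin{theorem}\label{sampled}
Let Hypotheses A, B and C hold with $\kappa>0$, and let the initial states be i.i.d.\ with law $\mu_0$. Then a sampled equilibrium exists, and every sampled equilibrium satisfies $\epsilon_N(\gamma)\le C(1+1/\kappa)/N$.
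\end{theorem}

\begin{proof}
Put $\Lambda f(t,x)=|f(x)|+\int|f(z)|\,q(t,x,dz)$. Hypothesis C gives
\begin{equation}\label{dom}
\begin{split}
 |\theta(t,x,\mu,f,u)-\theta(t,x,\mu,f',u)|&\le K\Lambda(f-f')(t,x),\\
 |\nabla\theta(t,x,\mu,f,u)-\nabla\theta(t,x,\mu,f',u)|&\le K\Lambda(f-f')(t,x),
\end{split}
\end{equation}
and likewise for $\theta_N$. Iteration shows that for a bounded Borel $e\ge0$ and $\alpha\ge0$,
\begin{equation}\label{iter}
 e(t,x)\le\alpha+K\int_t^T\Lambda\big(e(s,\cdot)\big)(s,x)\,ds\ \text{ for all }t,x
 \quad\Longrightarrow\quad e\le C\alpha .
\end{equation}

\emph{Existence.} Let $Q_0$ be the law on $\Omega_1$ with initial law $\mu_0$ and moves drawn from $\frac12(q(t,x)+\delta_x)$. Let $n$ be the number of rings, so that $2^n$ is $Q_0$-integrable. The set $\mathcal K$ of probability measures $Q\le2^nQ_0$ is closed, convex and uniformly countably additive. For $Q\in\mathcal K$ let $\rhob$ be its flow of marginals, and define $v$ and $\gamma$ by the first two conditions above. Let $\mathcal TQ$ be the law of the process in the third condition. Its moves have laws bounded by $q(t,x)+\delta_x$, so $\mathcal TQ\in\mathcal K$.

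Let $Q_l\to Q$ weakly in $\mathcal K$. Then $Q_l^{\otimes N}\to Q^{\otimes N}$ on rectangles. All these measures are dominated by one finite measure, so the integrals of all bounded Borel functions converge. Hence $\beta_N$ and $G_N$ along the flows $\rhob^l$ converge pointwise. Likewise $\theta_N(t,x,\rho^l_t,v(t,\cdot),u)$ converges for each $(t,x)$, uniformly in $u$. By \eqref{dom} and Fatou's lemma, $e=\limsup_l|v_l-v|$ satisfies the hypothesis of \eqref{iter} with $\alpha=0$. So $v_l\to v$ pointwise, and by \eqref{dom} and strict concavity $\gamma_l\to\gamma$ pointwise.

The densities of the jump kernels therefore converge pointwise, and the kernels converge in norm for each $(t,x)$. The coupling argument of Lemma \ref{coupling}\,ii) gives $\|\mathcal TQ_l-\mathcal TQ\|\to0$. Schauder's theorem applies as in Theorem \ref{fixed}.

\emph{The estimate.} Let $Y^1,\dots,Y^N$ be independent copies of the equilibrium process, with empirical flow $\bar\mub$. For an $L$-Lipschitz map $\phi$ on $\Pc$ with values in $\RR$ or $\RR^m$, the Efron--Stein inequality gives
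\begin{equation}\label{es}
 \EE|\phi(\bar\mu_t)-\phi_N(\rho_t)|\le CLN^{-1/2}.
\end{equation}
The same holds conditionally on $Y^j_t$, since replacing $Y^j_t$ by an independent copy changes $\phi(\bar\mu_t)$ by at most $2L/N$. Given $Y^j_t=x$, apply this to $\phi=\beta(t,x,\cdot,\gamma(t,x),z)$ and integrate against $q(t,x,dz)$. We get
\[
 \EE\big\|\nu(t,Y^j_t,\bar\mu_t,\gamma(t,Y^j_t))-\nu_N(t,Y^j_t,\rho_t,\gamma(t,Y^j_t))\big\|\le CN^{-1/2}.
\]
Use the basic coupling, from common initial states, between the $Y^j$ and the $N$-player system under $\gamma$. As in Lemma \ref{coupling}\,i), the number $D_t$ of disagreements satisfies
\[
 \EE D_t/N\le\int_0^t\big(2K\,\EE D_s/N+CN^{-1/2}\big)ds .
\]
Therefore
\begin{equation}\label{close}
 \EE d_t(\mub^N,\bar\mub)\le CN^{-1/2}.
\end{equation}

Now fix $(t,x)$, write $\gamma$ for $\gamma(t,x)$, and put $\chi(u)=\theta(t,x,\bar\mu_t,v(t,\cdot),u)$. The mean $\EE\chi$ is maximal at $\gamma$. So $g=\EE\nabla\chi(\gamma)$ satisfies $g\cdot(u-\gamma)\le0$ on $U$, and concavity gives
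\[
 \chi(\gamma)\le\max_U\chi\le\chi(\gamma)+K|\nabla\chi(\gamma)-g| .
\]
By \eqref{es} it follows that $\EE|\max_U\chi-\max_U\EE\chi|\le CN^{-1/2}$. Subtract the HJB equations of $V(\cdot\,;\bar\mub)$ and $v$, and use this bound, \eqref{dom}, and \eqref{es} for $G$. We find that $e(t,x)=\EE|V(t,x;\bar\mub)-v(t,x)|$ satisfies the hypothesis of \eqref{iter} with $\alpha=CN^{-1/2}$. The second line of \eqref{dom} now yields
\[
 |\EE\nabla\Theta(t,x,\gamma;\bar\mub)-g|\le CN^{-1/2}.
\]
By \eqref{close} and Lemma \ref{hjblemma} we may replace $\bar\mub$ by $\mub^N$ here. Lemma \ref{foc} with $a=0$ and $b=CN^{-1/2}$ finishes the proof.
\end{proof}

\section{Appendix: Lower Bounds}

In the games below $G=0$, the kernel does not depend on $u$, and $U$ is the closed unit ball of $\RR$ or of $\RR^2=\mathbb C$. The running payoff is
\[
 J=u\cdot F(\mu)-\tfrac\kappa2|u|^2
\]
with a Borel map $F:\Pc\to U$ that is Lipschitz in total variation. The initial states are i.i.d.\ with law $\mu_0$. Hypotheses A and B hold. For $\kappa=1$ the best reply is $F(\mu^N_{t-})$, so a player who uses $(u_t)$ can gain exactly
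\begin{equation}\label{gain}
 \frac12\int_0^T\EE|F(\mu^N_t)-u_t|^2\,dt .
\end{equation}
In the first three examples we take $\nu\equiv\mu_0$. The players are then independent, each has law $\mu_0$ at all times, and Hypothesis C holds as well.

\begin{example}[The orders $1/N$ and $N^{-1/2}$ are optimal]\label{ex1}
Let $E=\{-1,1\}$, let $\mu_0$ be uniform, and let $F(\mu)=\int x\,\mu(dx)$. Suppose that the strategy of player $1$ depends only on her own past. Then $\frac1N\sum_{j\ge2}X^j_t$ is centred and independent of $(X^1_t,u_t)$. For $\kappa=1$ her gain \eqref{gain} is therefore at least $T(N-1)/(2N^2)$.

For $\kappa=0$ her gain is $\int_0^T\EE\big[|F(\mu^N_t)|-u_tX^1_t/N\big]dt$. The second moment of $F(\mu^N_t)$ is $1/N$ and the fourth is at most $3/N^2$. By H\"older's inequality the gain is at least $T\big((3N)^{-1/2}-N^{-1}\big)$.
\end{example}

\begin{example}[The population size must be known]\label{ex2}
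Let $E=[0,1]$, let $\mu_0$ be Lebesgue measure, $\kappa=1$, and
\begin{equation}\label{atom}
 F(\mu)=\sum_{a:\ \mu(\{a\})>0}\mu(\{a\})^{1+\ii},\qquad\ii=\sqrt{-1}.
\end{equation}
The map $s\mapsto s^{1+\ii}$ is $\sqrt2$-Lipschitz on $[0,1]$. So $F$ is $\sqrt2$-Lipschitz, and $|F|\le1$. It is Borel, being the $\mu$-integral of a Borel function of $\mu(\{x\})$. The players occupy distinct points, hence $F(\mu^N_t)=N^{-\ii}$. The mean-field game has the unique solution $\rho_t=\mu_0$, $\gamma=0$, and its gap is $T/2$ for every $N$.

For any feedback control $\gamma$ and $N\le M\le2N$, formula \eqref{gain} gives
\[
 \epsilon_N(\gamma)+\epsilon_M(\gamma)\ge\frac T4|N^{-\ii}-M^{-\ii}|^2
 =T\sin^2\Big(\frac12\log\frac MN\Big)\ge\frac T{\pi^2}\Big(1-\frac NM\Big)^2 .
\]
So the term $\delta^2$ in Theorem \ref{main}\,ii) is optimal. Taking $M=2N$, we see that no fixed $\gamma$ has $\epsilon_N(\gamma)\to0$.

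The same functional can prevent the empirical measures from converging. Take $E=[0,3]$, keep $\mu_0$, and let $\nu$ be $1+\operatorname{Re}F(\mu)$ times Lebesgue measure on $[2,3]$. Then $\EE\mu^N_t([2,3])=1-e^{-t(1+\cos\log N)}$, which has no limit for $t>0$.
\end{example}

\begin{example}[Wasserstein-Lipschitz data]\label{ex3}
Let $E=[0,1]^d$, let $\mu_0$ be Lebesgue measure, $\kappa=1$, and $F(\mu)=d^{-1/2}W_1(\mu,\mu_0)$, where $W_1$ is the Wasserstein distance. The cubes of side $(2N)^{-1/d}$ centred at $N$ given points cover at most half of the volume. Hence $W_1(\mu^N_t,\mu_0)\ge\frac14(2N)^{-1/d}$. Also $F(\mu^N_t)\to0$ in probability.

Let $\gamma$ be a feedback control. If $\gamma=0$ almost everywhere, \eqref{gain} gives $\epsilon_N(\gamma)\ge\frac T{32d}(2N)^{-2/d}$. Otherwise $\epsilon_N(\gamma)\to\frac12\iint|\gamma|^2\,dt\,dx>0$. In both cases
\[
 \liminf_{N\to\infty}N^{2/d}\epsilon_N(\gamma)>0 .
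\]
\end{example}

\begin{example}[Sampling fails for imitation]\label{ex4}
Let $E=[0,1]$, let $\mu_0$ be Lebesgue measure, $\kappa=1$, and $F$ as in \eqref{atom}. Take $\nu(t,x,\mu,u)=\mu$. Then $\nu_N=\nu$, and the only sampled equilibrium has $\rho_t=\mu_0$ and $\gamma\equiv N^{-\ii}$.

Let $n_j(t)$ be the number of players located at $X^j_t$. Then $F(\mu^N_t)=N^{-\ii}\frac1N\sum_jn_j(t)^{\ii}$. Dividing by $N^{-\ii}$ and taking real parts, we obtain
\[
 \EE|F(\mu^N_t)-N^{-\ii}|\ge\EE[1-\cos\log n_1(t)]\ge(1-\cos\log2)\,\PP(n_1(t)=2).
\]
A site with $s$ occupants gains a player at rate $s(N-s)/N\le s$ and loses one at the same rate. For $N\ge2$, the probability that the site $X^1_0$ sees exactly one arrival and no departure up to time $t$ is thus at least $\frac t2e^{-4t}$. On this event $n_1(t)=2$.

By \eqref{gain} the gap of the sampled equilibrium stays bounded away from zero. So Hypothesis C cannot be omitted from Theorem \ref{sampled}, while Theorem \ref{main} gives a $C/N$-Nash equilibrium for this game too.
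\end{example}

\end{document}
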